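# Stochastic Combinatorial Bandits with Full-Bandit Feedback: Minimax Regret without Logarithms

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a universal constant, the minimax regret of stochastic combinatorial multi-armed bandits with full-bandit feedback. With $d$ base arms, super arms of size $m\le d/2$ and horizon $n$, it is $\Theta(\min\{mn,\,m^{3/2}\sqrt{dn}\})$. The upper bound holds for every family of super arms, every horizon and arbitrarily dependent rewards. It removes the factor $\sqrt{\log(ed/m)}$ that separated the known upper and lower bounds. More generally, every stochastic linear bandit with rewards in $[0,1]$ and integer actions of squared length at most $m$ admits regret $O(\sqrt{mdn})$. The proof never counts actions. It uses the Gaussian measure of a Voronoi cell of $\mathbb Z^d$ to limit the number of directions in which the posterior mean of the best action can move. As a consequence, we locate the low-regret endpoint of the worst-case Pareto frontier between regret and estimation error. Our policy is obtained by minimax duality and is not claimed to be computationally efficient.

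## 1 Introduction

In a combinatorial multi-armed bandit (CMAB), a learner repeatedly picks a feasible set of $m$ out of $d$ base arms, called a super arm, and earns the sum of their rewards. Routes in a network, assignments and bundles of treatments all have this form. Often only the total reward is recorded, which is known as full-bandit feedback.

Xie, Cao and Xu (2026) studied how such a learner should trade regret against the accuracy of estimated reward gaps, and how the trade-off depends on the feedback. Their optimality results concern the exponent of the horizon $n$. Their full-bandit guarantees also involve logarithms and a spectral constant of the feasible family. To find where the frontier ends, and what the weaker feedback costs, one must know the smallest achievable regret.

That quantity has been known only up to a logarithmic factor. The general upper bound is $O(m^{3/2}\sqrt{dn\log(ed/m)})$ (Bubeck et al., 2012), and the lower bound is $\Omega(m^{3/2}\sqrt{dn})$ (Ito et al., 2019). The corresponding logarithm was removed for ordinary bandits by Audibert and Bubeck (2009), and for semi-bandits by Audibert et al. (2014). Those arguments treat base arms one at a time. Under full-bandit feedback, a base arm may be badly conditioned or not identifiable at all.

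We close the gap in the stochastic model. Our contributions are as follows.

1. **A Logarithm-Free Upper Bound for Every Family.** Every family of super arms admits regret $O(m^{3/2}\sqrt{dn})$ (Theorem 4.1). This is optimal, in particular for the family of all $m$-subsets (Theorem 4.2).
2. **A Lattice Method for Regret Analysis.** We replace the entropy of the best action by the Gaussian measure of a Voronoi cell. The resulting estimate holds in every linear coordinate system, so the conditioning of the family plays no role.
3. **The Endpoint of the Pareto Frontier.** The worst-case frontier is $(\text{error})\cdot\sqrt{\text{regret}}\asymp m^{3/2}\sqrt d$, and it extends exactly down to regret of order $m^{3/2}\sqrt{dn}$ (Theorem 5.1). Full-bandit feedback raises the minimax regret by a factor $\Theta(m)$ over semi-bandit feedback.

## 2 Related Literature

Cesa-Bianchi and Lugosi (2012) and Combes et al. (2015) gave full-bandit algorithms whose guarantees depend on spectral properties of the family. Bubeck et al. (2012) obtained regret $O(\sqrt{dn\log K})$ for any $K$ actions with rewards of unit range, which yields the upper bound quoted above. Audibert et al. (2014) conjectured that the true rate is $m\sqrt{dn}$. Cohen et al. (2017) refuted this using correlated i.i.d. rewards, and Ito et al. (2019) removed a logarithmic loss from their bound. Cesa-Bianchi and Papini (2026, Table 1) record the remaining gap for adversarial $m$-sets. To our knowledge, it was equally open for stochastic rewards. Against adaptive adversaries, the logarithm is necessary for the realized regret (Bacchiocchi et al., 2026).

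For stochastic linear bandits, Wagenmaker et al. (2021) replaced the union bound by a Gaussian width, which still contains $\log(d/m)$ for $m$-sets. Maiti et al. (2026) studied $\varepsilon$-best-arm identification under unit Gaussian noise. Their bounds for $m$-sets at constant confidence are $O(md\log(d/m)/\varepsilon^2)$ and $\Omega(md/\varepsilon^2)$. Recent $O(d\sqrt n)$ regret bounds for general action sets (for example, Gopalan, 2027) match the combinatorial lower bound only when $m\asymp d$. The regret–inference trade-off considered by Xie et al. (2026) follows the framework of Simchi-Levi and Wang (2025).

Our proof borrows several ideas.

- The trace formula for posterior sampling comes from Russo and Van Roy (2016). The passage from Bayesian to minimax regret follows Bubeck et al. (2015) and Lattimore and Szepesvári (2019).
- Saving a logarithm through a convex body of exponentially small Gaussian measure is the idea behind partial coloring (Spencer, 1985; Giannopoulos, 1997).
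- The Gaussian optimality of the Voronoi cell among fundamental domains is classical; see Regev and Stephens-Davidowitz (2017).
- The auxiliary process in Lemma 4.4 is a discrete form of stochastic localization (Eldan, 2013).

## 3 Problem Formulation

### 3.1 Models

The learner knows a family $\mathcal M$ of $m$-subsets of $[d]$. Reward vectors $w_t$ are i.i.d. from an unknown law $\nu$ on $[0,1]^d$ with mean $\mu$, and their coordinates may be dependent. Write $f(M,w)=\sum_{e\in M}w(e)$. In round $t=0,\dots,n-1$, the learner plays $M(t)\in\mathcal M$ and observes only $f(M(t),w_t)$. The regret of a policy $\pi$ is
$$\mathcal R_\nu(n,\pi)=n\max_{M\in\mathcal M}f(M,\mu)-\mathbb E\sum_{t<n}f(M(t),\mu).$$

We prove the upper bound in a more general model. An *integer linear bandit* has a finite action set $\mathcal X\subset\mathbb Z^d$ with $|a|^2\le m$ for all $a\in\mathcal X$. Here $m\ge1$ and $|\cdot|$ is the Euclidean norm. The unknown parameter lies in
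$$\Theta=\{\theta\in\operatorname{span}\mathcal X:\ \langle\theta,a\rangle\in[0,1]\text{ for all }a\in\mathcal X\}.$$
Playing $a_t$ yields a reward $Y_t\in[0,1]$ with conditional mean $\langle\theta,a_t\rangle$. A CMAB takes this form after we encode super arms as indicator vectors and divide rewards by $m$. The learner may replace $Y_t$ by a coin flip with bias $Y_t$, so for the upper bound we assume $Y_t\in\{0,1\}$.

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only. We write $\gamma$ for the standard Gaussian measure and $h_W(z)=\sup_{g\in W}\langle g,z\rangle$. For a matrix $A$, let $\operatorname{rk}_u(A)$ be the number of its singular values that exceed $u$.

### 3.2 Minimax Regret and the Pareto Frontier

Let $\Delta(M,M')=f(M,\mu)-f(M',\mu)$. A policy $\pi$ and an estimator $\hat\Delta$ are judged by
$$\mathcal R(\pi)=\sup_\nu\mathcal R_\nu(n,\pi),\qquad \mathcal E(\pi,\hat\Delta)=\sup_\nu\max_{M,M'\in\mathcal M}\mathbb E\big|\hat\Delta(M,M')-\Delta(M,M')\big|.$$
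The Pareto frontier is the lower boundary of the achievable pairs $(\mathcal R,\mathcal E)$. The minimax regret is $\mathcal R^*(m,d,n)=\max_{\mathcal M}\inf_\pi\mathcal R(\pi)$.

## 4 Algorithms and Theory

### 4.1 Anchored Posterior Sampling

By minimax duality, it is enough to construct a good policy for each finitely supported prior on $\Theta$. Fix such a prior, and let $a^*=a^*(\theta)$ be an optimal action. Let $\mathcal F_t$ be the history before round $t$, let $\mathbb E_t$ be the corresponding conditional expectation, and let $p_t$ be the posterior law of $a^*$.

All matrices in the algorithm act on $\operatorname{span}\mathcal X$. For a distribution $q$ on $\mathcal X$, put $U(q)=\sum_aq(a)aa^\top$. Define
$$\Gamma_t=\mathbb E_t[a^*\theta^\top]-\mathbb E_t[a^*]\,\mathbb E_t[\theta]^\top,\qquad \rho_t=\mathbb E\operatorname{tr}\Gamma_t.$$
Then $\operatorname{tr}\Gamma_t\in[0,1]$ is the conditional regret of a draw from $p_t$. An action drawn from $p_s$ in any round $t\ge s$ has expected regret $\rho_s$.

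**Epochs and levels.** Let $T_0$ be the least power of two with $T_0\ge d$. For each power of two $T\ge T_0$, *epoch $T$* consists of the rounds $T,\dots,2T-1$. For an integer $\ell\ge0$, set
$$u_\ell=2^\ell\sqrt{\frac m{dT}},\qquad N_\ell=2^{\lfloor\ell/4\rfloor},\qquad \omega_\ell=\frac1{32N_\ell},\qquad \lambda_\ell=\frac{N_\ell}T,\qquad \eta_\ell=\frac{\sqrt{\lambda_\ell}}{u_\ell}.$$
The *levels* of the epoch are those $\ell$ with $u_\ell\le1$. They satisfy $N_\ell\le\sqrt{dT/m}\le T$ and $\sum_\ell\omega_\ell\le1/4$. Level $\ell$ splits the epoch into $N_\ell$ consecutive *blocks*, each of length $1/\lambda_\ell$.

**Anchors.** The *epoch anchor* $s_0$ minimizes $\rho_s$ over $s<T$. For a block $K$, the *block anchor* $s_K$ minimizes $\rho_s$ over the preceding block of the same level. For the first block of each level, we put $s_K=s_0$. The number $\rho_s$ depends only on the prior and on the policy before round $s$. Anchors are therefore deterministic and well defined by induction.

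If $K_\ell(t)$ is the level-$\ell$ block containing $t$, the *base design* is
$$q_t=\frac1{4T}\,\mathrm{unif}(\mathcal X)+\sum_\ell\omega_\ell\,p_{s_{K_\ell(t)}}+\Big(1-\frac1{4T}-\sum_\ell\omega_\ell\Big)p_{s_0}.\tag{1}$$
The last coefficient is at least $1/2$. Write $U_t=U(q_t)$.

**Monitors.** A monitor records the directions in which the observations are informative about $a^*$. A *level-$\ell$ monitor* consists of an interval $K$ of rounds, a deterministic time $s\le\min K$, and an $\mathcal F_s$-measurable matrix $G$. It maintains
$$B_t=I+\eta_\ell^2\sum_{\tau\in K,\ \tau<t}(G\Gamma_\tau a_\tau)(G\Gamma_\tau a_\tau)^\top,\qquad A_t=B_t^{-1/2}G\,\Gamma_tU_t^{1/2}.$$
The monitor is *active* in the rounds $t\in K$. Let $S_t$ be the orthogonal projection onto the right singular vectors of $A_t$ with singular value above $u_\ell$. An active monitor asks for extra weight
$$\zeta_t(a)=\lambda_\ell\,|S_tU_t^{-1/2}a|^2$$
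on action $a$. Note that $\sum_aq_t(a)\zeta_t(a)=\lambda_\ell\operatorname{rk}_{u_\ell}(A_t)$.

> **Algorithm 1: Anchored Posterior Sampling (`AnchorPS`)**
>
> Play arbitrarily before round $T_0$. In each epoch $T$, do the following.
>
> 1. Set $U^0=\frac1{4T}U(\mathrm{unif}(\mathcal X))+\frac12U(p_{s_0})$ and $G^0=(U^0)^{-1/2}$. For each level, start a *global monitor* on the whole epoch, with time $s_0$ and matrix $G^0$.
> 2. At the start of each level-$\ell$ block $K$:
>    - Let $P^K$ be the spectral projection of $B_{s_K}$ onto $(2,\infty)$, where $B$ belongs to the level-$\ell$ global monitor.
>    - Set $U^K=U^0+\omega_\ell U(p_{s_K})$.
>    - Let $\Pi^K$ be the orthogonal projection onto the range of $(U^K)^{-1/2}(U^0)^{1/2}P^K$.
>    - Start a level-$\ell$ *local monitor* on $K$, with time $s_K$ and matrix $G^K=\Pi^K(U^K)^{-1/2}$.
> 3. In round $t$, draw $a_t$ from
> $$\pi_t(a)=\chi_t\,q_t(a)\Big(1+\sum_{\text{active monitors}}\zeta_t(a)\Big),$$
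> where $\chi_t\in(0,1]$ is the normalizing constant.

### 4.2 Regret Bounds

**Theorem 4.1.** *There is a universal constant $C$ such that, for every integer linear bandit and every horizon $n$, some policy has regret at most $C\sqrt{mdn}$ for all $\theta\in\Theta$. In particular, every family $\mathcal M$ admits a full-bandit policy with*
$$\mathcal R(\pi)\le C\,m^{3/2}\sqrt{dn}.$$

Recommending the super arm played in a uniformly random round gives expected suboptimality at most $Cm^{3/2}\sqrt{d/n}$. Thus $O(m^3d/\varepsilon^2)$ observations suffice to find an $\varepsilon$-optimal super arm with probability $0.9$.

The matching lower-bound rate is due to Cohen et al. (2017) and Ito et al. (2019). We include a short proof for i.i.d. rewards and all horizons. Let $D=\lfloor d/m\rfloor$, and fix $m$ disjoint groups of $D$ base arms. Let $\mathcal M_0$ be the family of sets that contain exactly one arm from each group.

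**Theorem 4.2.** *Let $d\ge2m$ and $\mathcal M\supseteq\mathcal M_0$. Every policy has $\mathcal R(\pi)\gtrsim\min\{mn,\,m^{3/2}\sqrt{dn}\}$. Consequently,*
$$\mathcal R^*(m,d,n)\asymp\min\{mn,\ m^{3/2}\sqrt{dn}\}.$$

### 4.3 Main Ingredients

The first lemma is the only place where integrality is used. Its matrix $G$ is arbitrary.

**Lemma 4.3.** *Let $a$ be a random vector in $\mathbb Z^d$ with $|a|^2\le m$, let $G:\mathbb R^d\to\mathbb R^p$ be linear, and let $b\ge1$. There is a symmetric closed convex set $W\subseteq\mathbb R^p$ with*
$$\gamma(W)\ge\exp(-2de^{-b})\qquad\text{and}\qquad\mathbb E\,h_W(Ga)\le\sqrt{8bm\,\mathbb E|Ga|^2}.$$

The second lemma shows that such a set limits how much can be learned about the vector, however the observations are chosen.

**Lemma 4.4.** *Let $\mathcal H_1\subseteq\dots\subseteq\mathcal H_{T+1}$ be a filtration on a finite probability space, and let $z$ be a random vector in $\mathbb R^p$. Let $\xi_t$ be $\mathcal H_{t+1}$-measurable, with $|\xi_t|\le1$ and $\mathbb E[\xi_t\mid\mathcal H_t]=0$. Put $v_t=\mathbb E[z\xi_t\mid\mathcal H_t]$. If $W$ is symmetric, closed and convex with $\gamma(W)\ge e^{-\kappa}$, then*
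$$\mathbb E\log\det\Big(I+\sum_{t=1}^Tv_tv_t^\top\Big)\lesssim\kappa+\mathbb E\,h_W(z).$$

We outline how they are used. The quantity $\operatorname{tr}\Gamma_t$ is at most the sum of the singular values of $\hat\Gamma_t=U_t^{-1/2}\Gamma_tU_t^{1/2}$. The two lemmas imply that, on average, at most about $d2^{-\ell}$ of these exceed $u_\ell$. Each level would then contribute about $\sqrt{mdT}$ to an epoch, and the sum over levels would bring back a logarithm.

The block anchors remove this loss. Informative directions that the global monitor has already seen form a small subspace, and a local monitor treats that subspace as a lower-dimensional problem. A new direction stays unseen for at most two blocks. Together these give geometric decay over the levels.

**Proposition 4.5.** *In epoch $T$, Algorithm 1 satisfies $\mathbb E\sum_t(1-\chi_t)\lesssim d$. For every level $\ell$, it also satisfies*
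$$\mathbb E\sum_t\chi_t\operatorname{rk}_{4u_\ell}(\hat\Gamma_t)\lesssim Td\,2^{-\ell}\cdot(\ell+1)2^{-\ell/8}.$$

## 5 The Pareto Frontier and the Price of Feedback

Combining Theorem 4.1 with standard design and testing arguments gives the whole worst-case frontier.

**Theorem 5.1.** *There is a universal constant $C_1$ such that the following hold.*

1. *For every family $\mathcal M$ and every $R\in[C_1m^{3/2}\sqrt{dn},\,mn]$, some pair $(\pi,\hat\Delta)$ has $\mathcal R\le R$ and $\mathcal E\lesssim m^{3/2}\sqrt{d/R}$.*
2. *For $\mathcal M=\mathcal M_0$ with $d\ge2m$ and $n\ge md$, every pair has $\mathcal R\gtrsim m^{3/2}\sqrt{dn}$ and $\mathcal E\sqrt{\mathcal R}\gtrsim m^{3/2}\sqrt d$.*

Table 1 compares these rates with earlier ones. The semi-bandit rate is from Audibert et al. (2014) and Kveton et al. (2015). The earlier frontier bound is from Xie et al. (2026, Table 1) and requires a spectral condition on $\mathcal M$.

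**Table 1.** Worst-case rates for $d\ge2m$ and $n\ge md$.

| Quantity | Previously known | This paper |
|---|---|---|
| Semi-bandit regret | $\Theta(\sqrt{mdn})$ | |
| Full-bandit regret | $O(m^{3/2}\sqrt{dn\log(d/m)})$ and $\Omega(m^{3/2}\sqrt{dn})$ | $\Theta(m^{3/2}\sqrt{dn})$ |
| Full-bandit frontier $\mathcal E\sqrt{\mathcal R}$ | $\tilde O(md^{3/2})$ | $\Theta(m^{3/2}\sqrt d)$ |

## 6 Conclusion

The minimax regret of stochastic combinatorial bandits with full-bandit feedback contains no logarithm. The upper bound needs only that the actions are short integer vectors. Two questions remain open. We do not know whether the rate can be attained in polynomial time with a linear optimization oracle. We also do not settle the case of oblivious adversaries, because our policy replays old posteriors, which is cheap only when the mean rewards are fixed.

## Appendix A: Analysis of Algorithm 1

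Standard results used in the proofs are stated in Appendix D.

### A.1 Properties of a Monitor

For a monitor on the interval $K$, let $J=\mathbb E\log\det B_{1+\max K}$. We drop the level index from $u,\lambda,\eta,N,\omega$.

**Lemma A.1.** *Every monitor of Algorithm 1 satisfies the following.*

*(a) For every $b\ge1$, we have $J\lesssim de^{-b}+\eta\sqrt{bm\,\mathbb E|Ga^*|^2}$.*

*(b) We have $\lambda\,\mathbb E\sum_{t\in K}\chi_t\operatorname{rk}_u(A_t)\le J$.*

*(c) Let $t\in K$ and $\tau\le t$, and let $P$ be the spectral projection of $B_\tau$ onto $(2,\infty)$. Then $\operatorname{rank}P\le2\log\det B_\tau$, and*
$$\operatorname{rk}_{2u}\big((I-P)G\Gamma_tU_t^{1/2}\big)\le\operatorname{rk}_u(A_t)+2(\log\det B_t-\log\det B_\tau).$$

*Proof.* (a) Condition on $\mathcal F_s$, so that $G$ is fixed, and extend $G$ by zero on $(\operatorname{span}\mathcal X)^\perp$. Lemma 4.3 gives a set $W$ for the conditional law of $a^*$. For $t\in K$, put
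$$\mathcal H_t=\sigma(\mathcal F_t,a_t),\qquad\xi_t=Y_t-\mathbb E[Y_t\mid\mathcal H_t],\qquad z=\eta Ga^*.$$
Given $\mathcal F_t$, the action $a_t$ is independent of $\theta$. Hence $\mathbb E[z\xi_t\mid\mathcal H_t]=\eta G\Gamma_ta_t$. Lemma 4.4 gives
$$\mathbb E_s\log\det B_{1+\max K}\lesssim de^{-b}+\eta\sqrt{bm\,\mathbb E_s|Ga^*|^2}.$$
Take expectations and apply Jensen's inequality.

(b) By the matrix determinant lemma and the identity $\eta^2u^2=\lambda$,
$$\log\det B_{t+1}-\log\det B_t=\log\big(1+\eta^2|A_tU_t^{-1/2}a_t|^2\big)\ge\log(1+\zeta_t(a_t)).$$
We have $\pi_t(a)\ge\chi_tq_t(a)(1+\zeta_t(a))$, and $(1+x)\log(1+x)\ge x$ for $x\ge0$. So the conditional expectation of the increment is at least
$$\chi_t\sum_aq_t(a)\zeta_t(a)=\chi_t\lambda\operatorname{rk}_u(A_t).$$
Summing over $t\in K$ proves the claim.

(c) A matrix $H\succeq I$ has at most $\log\det H/\log2\le2\log\det H$ eigenvalues above $2$. This bounds $\operatorname{rank}P$.

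Now take $H=B_\tau^{-1/2}B_tB_\tau^{-1/2}$, and let $P'$ be its spectral projection onto $(2,\infty)$. Then $\operatorname{rank}P'\le2(\log\det B_t-\log\det B_\tau)$ and $I\preceq2H^{-1}+P'$. Therefore
$$I-P\preceq2B_\tau^{-1}\preceq4B_t^{-1}+2B_\tau^{-1/2}P'B_\tau^{-1/2}.$$
With $F=G\Gamma_tU_t^{1/2}$, the matrix $F^\top(I-P)F$ is thus dominated by $4A_t^\top A_t$ plus a matrix of rank at most $\operatorname{rank}P'$. By the min–max principle, it has at most $\operatorname{rk}_u(A_t)+\operatorname{rank}P'$ eigenvalues above $4u^2$. ∎

### A.2 Proof of Proposition 4.5

Fix a level $\ell$, and put $k=d2^{-\ell}$ and $b=2(\ell+1)$. Then
$$\eta\sqrt{md}=k\sqrt N,\qquad de^{-b}\le k2^{-\ell},\qquad 2^{\ell/4-1}\le N\le2^{\ell/4}.$$
The superscript $0$ refers to the global monitor of this level, and the superscript $K$ to the local monitor of block $K$.

**Step 1: Bounds on the potentials.** Since $U^0\succeq\frac12U(p_{s_0})$, we have $\mathbb E|G^0a^*|^2\le2d$. Lemma A.1(a) gives
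$$J^0\lesssim k\sqrt{bN}.\tag{2}$$
The matrix $G^K$ is $\mathcal F_{s_K}$-measurable, and $U^K\succeq\omega U(p_{s_K})$. By Lemma A.1(c),
$$\mathbb E|G^Ka^*|^2\le\omega^{-1}\,\mathbb E\operatorname{rank}P^K\le64NJ^0.$$
Applying Lemma A.1(a) to the local monitor, we obtain
$$J^K\lesssim k2^{-\ell}+k\sqrt N\sqrt{bNJ^0/d}\lesssim kb\,N^{5/4}2^{-\ell/2}\le kb\,2^{-3\ell/16}.\tag{3}$$

**Step 2: The extra exploration.** By the definition of $\chi_t$, the quantity $1-\chi_t$ is the sum of $\chi_t\lambda\operatorname{rk}_u(A_t)$ over all active monitors of all levels. Lemma A.1(b), (2) and (3) give
$$\mathbb E\sum_t(1-\chi_t)\le\sum_\ell\Big(J^0+\sum_KJ^K\Big)\lesssim\sum_{\ell\ge0}d\,2^{-\ell}(\ell+1)2^{\ell/4}\lesssim d.$$

**Step 3: Splitting the singular values.** Let $t\in K$. Put $F_t=\Gamma_tU_t^{1/2}$ and $L=(U^K)^{-1/2}(U^0)^{1/2}$. By (1), we have $U^0\preceq U^K\preceq U_t$. Hence $L$ and $U_t^{-1/2}(U^K)^{1/2}$ have operator norm at most one.

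By construction, $(I-\Pi^K)LP^K=0$. It follows that
$$(U^K)^{-1/2}F_t=G^KF_t+(I-\Pi^K)L\,(I-P^K)G^0F_t.$$
Multiplying on the left by $U_t^{-1/2}(U^K)^{1/2}$ turns the left side into $\hat\Gamma_t$. Contractions do not increase singular values, and Weyl's inequality gives $\operatorname{rk}_{4u}(A+A')\le\operatorname{rk}_{2u}(A)+\operatorname{rk}_{2u}(A')$. Thus
$$\operatorname{rk}_{4u}(\hat\Gamma_t)\le\operatorname{rk}_{2u}(G^KF_t)+\operatorname{rk}_{2u}\big((I-P^K)G^0F_t\big).\tag{4}$$

**Step 4: Summing over time.** For the first term of (4), apply Lemma A.1(c) to the local monitor with $\tau=\min K$, so that $B_\tau=I$ and $P=0$. Together with part (b) and $|K|=1/\lambda$, this gives
$$\mathbb E\sum_{t\in K}\chi_t\operatorname{rk}_{2u}(G^KF_t)\le J^K/\lambda+2|K|J^K=3|K|J^K.$$
By (3), the sum over all blocks is $\lesssim Tkb\,2^{-3\ell/16}$.

For the second term, apply Lemma A.1(c) to the global monitor with $\tau=s_K$. The difference $\log\det B^0_t-\log\det B^0_{s_K}$ is at most the increase of $\log\det B^0$ over $K$ and the block before it, if there is one. When we sum over $t$, each block's increase is counted at most $2/\lambda$ times. With part (b) and (2), we get
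$$\mathbb E\sum_K\sum_{t\in K}\chi_t\operatorname{rk}_{2u}\big((I-P^K)G^0F_t\big)\le\frac{5J^0}\lambda\lesssim Tk\sqrt{b/N}\lesssim Tkb\,2^{-\ell/8}.$$
Adding the two bounds proves the proposition. ∎

### A.3 Proof of Theorem 4.1

**Step 1: The regret of posterior samples.** Fix an epoch $T$. The thresholds $u_\ell$ double from one level to the next, so every $x\ge0$ satisfies
$$\min\{x,1\}\le4u_0+\sum_{\text{levels }\ell}4u_\ell\,\mathbb 1\{x>4u_\ell\}.$$
The number $\operatorname{tr}\Gamma_t=\operatorname{tr}\hat\Gamma_t$ is at most one, and it is at most the sum of the singular values $x_j$ of $\hat\Gamma_t$. It is therefore at most $\sum_j\min\{x_j,1\}$. Hence
$$\operatorname{tr}\Gamma_t\le(1-\chi_t)+4du_0+\sum_\ell4u_\ell\,\chi_t\operatorname{rk}_{4u_\ell}(\hat\Gamma_t).$$
We have $u_\ell Td2^{-\ell}=\sqrt{mdT}$ and $d\le\sqrt{mdT}$. Proposition 4.5 now yields
$$\sum_{t=T}^{2T-1}\rho_t\lesssim\sqrt{mdT}\Big(1+\sum_{\ell\ge0}(\ell+1)2^{-\ell/8}\Big)\lesssim\sqrt{mdT}.$$
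Adding the earlier epochs and the first $T_0<2d$ rounds, we obtain
$$\sum_{s<2T}\rho_s\lesssim\sqrt{mdT}.\tag{5}$$

**Step 2: The regret of the algorithm.** The choice of anchors gives $T\rho_{s_0}\le\sum_{s<T}\rho_s$. At every level, it also gives $\sum_K|K|\rho_{s_K}\le\sum_{s<2T}\rho_s$. By (1), draws from the base designs $q_t$ have total expected regret at most $1/4+\sum_{s<2T}\rho_s$ over the epoch.

The regret of every action lies in $[0,1]$, and $\pi_t\ge\chi_tq_t$. So using $\pi_t$ in place of $q_t$ adds at most $1-\chi_t$ to the conditional regret in round $t$. By (5) and Proposition 4.5, epoch $T$ has Bayesian regret $\lesssim\sqrt{mdT}$.

The initial rounds cost at most $\min\{n,2d\}\le\sqrt{2dn}$. Completing the last epoch can only increase the regret. Summing over the epochs $T<n$ gives Bayesian regret at most $C\sqrt{mdn}$ for every finitely supported prior.

**Step 3: Removing the prior.** With binary rewards and a fixed horizon, there are finitely many deterministic policies, and every policy is a mixture of them. By the minimax theorem, one mixture has regret at most $C\sqrt{mdn}$ for all $\theta\in\Theta$. Multiplying by $m$ gives the statement for CMABs. ∎

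## Appendix B: Analysis of the Lower Bound and the Pareto Frontier

We use a noise variable shared by all arms, as in Cohen et al. (2017), in the bounded form used by Bacchiocchi et al. (2026). For $h\in[0,1/2]^d$, let $\nu_h$ be the law of
$$w(e)=Z+h(e)Z(1-Z),\qquad Z\sim\mathrm{Unif}[0,1].$$
Then $w\in[0,1]^d$ and $\mu(e)=1/2+h(e)/6$.

Put $\delta=f(M,h)/m$. The normalized observation $f(M,w)/m$ has density $((1+\delta)^2-4\delta y)^{-1/2}$ on $[0,1]$. This density lies in $[2/3,2]$ and is uniformly Lipschitz in $\delta\in[0,1/2]$. Let $\mathbb P_h$ be the law of the history under $\nu_h$. Bounding KL divergence by $\chi^2$ divergence and using the chain rule, we get
$$\mathrm{KL}(\mathbb P_h\,\|\,\mathbb P_{h'})\lesssim m^{-2}\,\mathbb E_h\sum_{t<n}f(M(t),h-h')^2.\tag{6}$$

### B.1 Proof of Theorem 4.2

Independently for each group $j$, choose a uniform arm $e_j$ and declare it *good* with probability $1/4$. Let $h$ equal $\varepsilon\le1/2$ on the good arms and zero elsewhere.

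Let $T_j$ be the number of rounds in which $e_j$ is played. Let $n_j$ be the expected total number of plays of arms in group $j$, given that $e_j$ is not good. Since $mn$ arms are played in total, $\sum_jn_j\le4mn/3$.

Given that $e_j$ is not good, it is independent of the history, so $T_j$ has mean $n_j/D$. Compare the joint laws of $e_j$, the other groups' variables and the history in the two cases. By (6) and Pinsker's inequality,
$$\mathbb E[T_j\mid e_j\text{ good}]\le\frac{n_j}D+C'n\,\frac\varepsilon m\sqrt{\frac{n_j}D}$$
for a universal constant $C'$.

Take $\varepsilon=c\min\{1,m\sqrt{D/n}\}$ with a small universal $c$. By concavity and $D\ge2$, the average of the right side over $j$ is at most $2n/3+n/6$. Some member of $\mathcal M_0$ contains all the good arms, so the Bayesian regret equals
$$\frac\varepsilon6\cdot\frac14\sum_j\big(n-\mathbb E[T_j\mid e_j\text{ good}]\big)\ge\frac{\varepsilon mn}{144}\gtrsim\min\{mn,\,m^{3/2}\sqrt{dn}\}.$$
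Theorem 4.1 and the trivial bound $mn$ give the matching upper bound. ∎

### B.2 Proof of Theorem 5.1

**Part 1.** Let $q$ be a Kiefer–Wolfowitz design on the indicator vectors of $\mathcal M$. Draw $a_t$ from $q$ in each of the first $n_0=\lfloor R/(2m)\rfloor$ rounds, and set
$$\hat\mu=\frac1{n_0}\sum_{t<n_0}U(q)^{-1}a_t\,f(M(t),w_t).$$
For each $M\in\mathcal M$, the estimate $f(M,\hat\mu)$ is unbiased and has variance at most $m^2d/n_0$. Its differences therefore achieve $\mathcal E\le2m\sqrt{d/n_0}\lesssim m^{3/2}\sqrt{d/R}$.

In the remaining rounds, run the policy of Theorem 4.1. The total regret is at most $R/2+Cm^{3/2}\sqrt{dn}$, which is at most $R$ when $C_1$ is large enough.

**Part 2.** The bound on $\mathcal R$ is Theorem 4.2. Since $n\ge md$, it implies $\mathcal R\gtrsim m^2d$.

Fix $M^*\in\mathcal M_0$, and let $h$ equal $1/2$ on $M^*$ and $1/8$ elsewhere. Each play of an arm outside $M^*$ costs $1/16$. So the expected number of such plays under $\nu_h$ is at most $16\mathcal R$.

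Form a random vector $x$ by placing, independently in each group, a uniform sign on one uniformly chosen arm outside $M^*$. Every $M\in\mathcal M_0$ satisfies $\mathbb E_xf(M,x)^2=|M\setminus M^*|/(D-1)$. Hence some fixed $x$ satisfies
$$\mathbb E_h\sum_{t<n}f(M(t),x)^2\le\frac{16\mathcal R}{D-1}.$$
Put $h'=h+\delta x$ with $\delta=cm\sqrt{D/\mathcal R}$. For a small universal $c$, we have $\delta\le1/8$. By (6) and Pinsker's inequality, we may also ensure that $\mathrm{TV}(\mathbb P_h,\mathbb P_{h'})\le1/2$.

Let $M$ use the arms with $x=1$, let $M'$ use the arms with $x=-1$, and let each agree with $M^*$ in its other groups. The gap $\Delta(M,M')$ differs by $\delta m/6$ between $\nu_h$ and $\nu_{h'}$. The two expected errors of any estimator therefore sum to at least $(1-\mathrm{TV})\,\delta m/6$. Thus $\mathcal E\gtrsim\delta m\asymp m^{3/2}\sqrt{d/\mathcal R}$. ∎

## Appendix C: Proofs of the Technical Lemmas

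### C.1 Proof of Lemma 4.3

If $r=\mathbb E|Ga|^2$ is zero, take $W=\mathbb R^p$. Otherwise, put $\alpha=\sqrt{8bm/r}$ and $Q=8bI+\alpha^2G^\top G$. The Voronoi cell of $\mathbb Z^d$ for the norm $|x|_Q=\sqrt{x^\top Qx}$ is
$$\mathcal V=\{x:\ 2|\langle Qx,v\rangle|\le|v|_Q^2\ \text{ for all }v\in\mathbb Z^d\}.$$
Define the symmetric closed convex set $W=\{g:\alpha G^\top g\in Q\mathcal V\}$. Taking $v=a$ in the definition of $\mathcal V$ gives
$$\mathbb E\,h_W(Ga)\le\frac{8bm+\alpha^2r}{2\alpha}=\sqrt{8bmr}.$$

It remains to bound $\gamma(W)$. Let $X\sim\mathcal N(0,Q^{-1})$, whose density is a decreasing function of $|x|_Q$. Subtracting the nearest lattice point maps the cube $[-1/2,1/2]^d$ onto $\mathcal V$. Up to null sets, this map is a bijection made of translations, and it does not increase $|\cdot|_Q$. Hence
$$\mathbb P(X\in\mathcal V)\ge\mathbb P\big(X\in[-1/2,1/2]^d\big)\ge\mathbb P\big(|\mathcal N(0,1)|\le\sqrt{2b}\big)^d\ge(1-e^{-b})^d\ge\exp(-2de^{-b}).$$
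The second step is Anderson's inequality, which applies because $Q^{-1}\preceq I/(8b)$.

Finally, $QX\sim\mathcal N(0,Q)$ has the law of $\alpha G^\top g+\sqrt{8b}\,g'$ for independent standard Gaussian vectors $g$ and $g'$. A second use of Anderson's inequality gives $\gamma(W)\ge\mathbb P(QX\in Q\mathcal V)=\mathbb P(X\in\mathcal V)$. ∎

### C.2 Proof of Lemma 4.4

We simulate noisy linear observations of a random point of $W$ and correlate them with the $\xi_t$. We then bound the information in these observations from above and from below. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function.

**Step 1: An auxiliary process.** Let $\gamma_1=\gamma(\cdot\mid W)$. Given $\gamma_t$ and $v_t$, let $X$ have the law of $\langle v_t,g\rangle$ for $g\sim\gamma_t$. Denote its mean by $\bar x_t$ and its variance by $\sigma_t^2$. Let $f_t$ be the density of $X+\epsilon$, where $\epsilon$ is an independent standard normal variable. Put
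$$\psi_t(y)=\frac12\Big(\operatorname{sgn}(y-\bar x_t)-\int\operatorname{sgn}(y'-\bar x_t)f_t(y')\,dy'\Big).$$
Then $|\psi_t|\le1$ and $\int\psi_tf_t=0$, so $f_t\cdot(1+\xi_t\psi_t)$ is a probability density. Draw $y_t$ from this density, conditionally on the original outcome and on $y_1,\dots,y_{t-1}$. Update
$$\gamma_{t+1}(dg)=\frac{\varphi(y_t-\langle v_t,g\rangle)}{f_t(y_t)}\,\gamma_t(dg).$$

Let $\mathcal G_t=\sigma(\mathcal H_t,y_1,\dots,y_{t-1})$. The conditional law of $y_1,\dots,y_{t-1}$ given the original outcome is $\mathcal H_t$-measurable. Therefore $\mathbb E[\xi_t\mid\mathcal G_t]=0$ and $\mathbb E[z\xi_t\mid\mathcal G_t]=v_t$. In particular, $y_t$ has density $f_t$ given $\mathcal G_t$, and $(\gamma_t)$ is a measure-valued martingale.

Each $\gamma_t$ is log-concave and supported on $W$. Its mean $\bar g_t$ lies in $W$, and $\bar g_1=0$ by symmetry.

**Step 2: An upper bound on the information.** Given $\mathcal G_t$, the increment $\bar g_{t+1}-\bar g_t$ is a function of $y_t$ whose integral against $f_t$ is zero. Writing $\bar X=X-\bar x_t$, we get
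$$\mathbb E[\langle z,\bar g_{t+1}-\bar g_t\rangle\mid\mathcal G_t]=\int\langle v_t,\bar g_{t+1}(y)-\bar g_t\rangle\,\psi_t(y)f_t(y)\,dy=\mathbb E[\bar X\psi_t(X+\epsilon)]=\tfrac12\mathbb E[\bar X(2\Phi(\bar X)-1)].$$
The last two expectations are over $X$ and $\epsilon$ only.

We have $x(2\Phi(x)-1)\gtrsim x^2/(1+|x|)$ for all real $x$. Log-concavity gives $\mathbb E|\bar X|^3\lesssim\sigma_t^3$. For $\sigma_t>0$, the Cauchy–Schwarz inequality then yields
$$\mathbb E\frac{\bar X^2}{1+|\bar X|}\ge\frac{\sigma_t^4}{\sigma_t^2+\mathbb E|\bar X|^3}\gtrsim\frac{\sigma_t^2}{1+\sigma_t}\gtrsim\log(1+\sigma_t^2).$$
The resulting bound is trivial when $\sigma_t=0$. Summing over $t$ gives
$$\sum_t\mathbb E\log(1+\sigma_t^2)\lesssim\mathbb E\langle z,\bar g_{T+1}\rangle\le\mathbb E\,h_W(z).$$

By the martingale property, $\mathbb E\,\mathrm{KL}(\gamma_{T+1}\|\gamma_1)=\sum_t\mathbb E\,\mathrm{KL}(\gamma_{t+1}\|\gamma_t)$. Given $\mathcal G_t$, the mean of the $t$-th divergence is the mutual information $I(X;X+\epsilon)\le\frac12\log(1+\sigma_t^2)$. Thus
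$$\mathbb E\,\mathrm{KL}(\gamma_{T+1}\|\gamma_1)\lesssim\mathbb E\,h_W(z).\tag{7}$$

**Step 3: A lower bound on the information.** Draw $g$ from $\gamma_{T+1}$, conditionally on $\mathcal G_{T+1}$. By the martingale property, the law of $(g,y_t)$ given $\mathcal G_t$ is $\gamma_t(dg)\,\varphi(y-\langle v_t,g\rangle)\,dy$. So $\epsilon_t=y_t-\langle v_t,g\rangle$ is standard normal given $\sigma(\mathcal G_t,g)$.

Put $H=\sum_tv_tv_t^\top$ and $|x|_H^2=x^\top Hx$. For every fixed $g'$, successive conditioning shows that
$$\Lambda(g')=\exp\Big(\tfrac12\sum_t\epsilon_t\langle v_t,g'-g\rangle-\tfrac18|g'-g|_H^2\Big)$$
has expectation one. The likelihood $L(g')=\prod_t\varphi(y_t-\langle v_t,g'\rangle)$ satisfies
$$\big(L(g')/L(g)\big)^{1/4}=\Lambda(g')^{1/2}\exp\big(-\tfrac1{16}|g'-g|_H^2\big).$$
Apply the Donsker–Varadhan inequality with the function $\frac14\log L$, and then Cauchy–Schwarz:
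$$\begin{aligned}\mathbb E\,\mathrm{KL}(\gamma_{T+1}\|\gamma_1)&\ge-\mathbb E\log\int\big(L(g')/L(g)\big)^{1/4}\gamma_1(dg')\\&\ge-\tfrac12\mathbb E\log\int\Lambda\,d\gamma_1-\tfrac12\mathbb E\log\int e^{-|g'-g|_H^2/8}\,\gamma_1(dg').\end{aligned}$$
The first term on the last line is nonnegative by Jensen's inequality. Since $\gamma_1\le e^\kappa\gamma$, a Gaussian integration bounds the last integral by $e^\kappa\det(I+H/4)^{-1/2}$. Therefore
$$\mathbb E\,\mathrm{KL}(\gamma_{T+1}\|\gamma_1)\ge\tfrac14\mathbb E\log\det(I+H/4)-\tfrac\kappa2\ge\tfrac1{16}\mathbb E\log\det(I+H)-\tfrac\kappa2.$$
Combining this with (7) proves the lemma. ∎

## Appendix D: Standard Results Used

**Anderson's inequality.** Let $X$ be a centered Gaussian vector, let $X'$ be independent of $X$, and let $S$ be symmetric, closed and convex. Then $\mathbb P(X+X'\in S)\le\mathbb P(X\in S)$.

**Log-concavity (Prékopa, Borell).** Linear images of log-concave laws are log-concave. A real log-concave variable satisfies $\mathbb E|X-\mathbb EX|^3\lesssim\operatorname{Var}(X)^{3/2}$.

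**Information inequalities.**

- The Donsker–Varadhan inequality states that $\mathrm{KL}(P\|Q)\ge\int F\,dP-\log\int e^F\,dQ$ for every $P$-integrable $F$.
- Pinsker's inequality states that $\mathrm{TV}(P,Q)\le\sqrt{\mathrm{KL}(P\|Q)/2}$.
- If $\epsilon$ is standard normal and independent of $X$, then $I(X;X+\epsilon)\le\frac12\log(1+\operatorname{Var}X)$.

**Kiefer–Wolfowitz theorem.** Every finite set $\mathcal X\subset\mathbb R^d$ carries a distribution $q$ such that $U(q)$ is invertible on $\operatorname{span}\mathcal X$ and $a^\top U(q)^{-1}a\le d$ for all $a\in\mathcal X$.

**Minimax theorem.** Let $\mathcal P$ be a finite set and let $R:\mathcal P\times\Theta\to\mathbb R$ be bounded. Then
$$\min_p\sup_{\theta\in\Theta}\mathbb E_{\pi\sim p}R(\pi,\theta)=\sup_Q\min_{\pi\in\mathcal P}\mathbb E_{\theta\sim Q}R(\pi,\theta),$$
where $p$ ranges over distributions on $\mathcal P$ and $Q$ over finitely supported distributions on $\Theta$.
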